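# The Locality Gap of Center-Based Clustering with Outliers on Significant Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swap-based local search is among the simplest approximation algorithms for $k$-median and $k$-means clustering. With $z$ outliers its locality gap is unbounded, and the known analyses avoid this by opening extra centers or discarding extra points. We ask whether the significance criterion of Ding, Huang and Yu, which was designed for uniform sampling, also repairs local search. Suppose that each optimal cluster has at least $m$ of the $n$ points, and let $\rho=z/m$. For every fixed swap size $p$ and both objectives, we determine the order of the locality gap with exactly $k$ centers and exactly $z$ outliers. It is $\Theta(1/(p-\rho))$ if $\rho<p$, it is $\Theta(n/m)$ for fixed $\rho\in[p,p+1)$, and it is unbounded even for fixed $n/m$ if $\rho\ge p+1$. Hence $\lfloor z/m\rfloor+1$ simultaneous swaps are necessary and sufficient for a gap independent of $n$ and $k$. With $O((1+\rho)/\epsilon^2)$ swaps the $k$-median gap falls to $3+\epsilon$, as without outliers, even when the outliers outnumber the smallest cluster.

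## 1 Introduction

In $k$-median ($k$-means) clustering with outliers, one chooses $k$ centers and discards $z$ points so as to minimize the total (squared) distance from the other points to their nearest centers. The model is due to Charikar *et al.* [2]. Meeting both budgets exactly has required elaborate algorithms. Chen [4] obtained the first constant ratio for $k$-median, and Krishnaswamy *et al.* [16] the first for $k$-means. The best ratios that we know of are $6.994+\epsilon$ for $k$-median [9] and $9+\epsilon$ for $k$-means [14].

Simpler methods work when no optimal cluster is small compared with $z$. Ding, Huang and Yu [5] call such instances *significant* (see also [12]). They showed that a uniform sample yields $k$ good centers if each cluster has more than $z$ points. Im *et al.* [13] analyzed a density filter for clusters of size at least $3z$. Jiang and Zhou [15] recently reduced the problem to ordinary clustering, with exact budgets, for clusters of size at least $cz$ with $c>1$.

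### 1.1 Existing Local Search Methods and Our Main Results

Without outliers, local search with large enough swaps has ratio $3+\epsilon$ for $k$-median, where $3$ cannot be improved [1], and $25+\epsilon$ for metric $k$-means [10]. With outliers, Friggstad *et al.* [6] recovered these ratios using $(1+\epsilon)k$ centers. They also showed that the gap is unbounded if both budgets are exact. The local search algorithms in [7, 8, 11, 17] keep $k$ centers but discard more than $z$ points.

This matters for the sampling framework. To return exactly $k$ centers, [5] assumes an approximation algorithm with exact budgets on the sample, while its $k$-means experiments use the heuristic of [3] for this step. It is natural to ask whether significance already makes plain local search such an algorithm, and how much significance is needed.

**The obstacle for local search.** A center may sit on a remote group of outliers. Closing it forces us to serve equally many other points, and those may all be far from the remaining centers. One move then has to make an improvement and also open the centers that supply the replacements.

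**Our contributions.** Let $m$ be a lower bound on the optimal cluster sizes and let $\rho=z/m$. For fixed $p$, Theorems 1 and 3 give the following worst-case gaps for both objectives.

| Range | Locality gap of $p$-swap local search |
|---|---|
| $\rho<p$ | $\Theta\big(1/(p-\rho)\big)$ |
| $p\le\rho<p+1$, with $\rho$ fixed | $\Theta(n/m)$ |
| $\rho\ge p+1$ | unbounded, even for fixed $k$ and $n/m$ |

The last row is a calibration of the example in [6]. To our knowledge, the upper and lower bounds in the first two rows are new. For single swaps the threshold is $m>z$, the same condition that appears in [5, 15]. Larger swaps go beyond it: for example, two swaps handle $m>z/2$.

Theorem 2 shows that, for any constant $\rho$, a constant swap size gives the ratios of [6] without extra centers. In the range $m\le z=O(m)$, where [15] does not apply, our ratio $3+\epsilon$ for $k$-median improves on $6.994+\epsilon$. For $k$-means, the different algorithm of [14] has a better constant than ours.

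We use the test swaps of [1, 10], the idea of exchanging outliers along blocks of swaps from [6], and the star shaped transformation of [5]. The main new step is to bound the distance from a local optimum to the $(p+1)$-st farthest optimal center, although a move can open only $p$ centers.

### 1.2 Preliminaries

Let $P$ be a multiset of $n$ points in a metric space $(X,d)$, and let $\mathcal F\subseteq X$ be a finite set of allowed centers. Take $q=1$ for $k$-median and $q=2$ for $k$-means. The cost of $H\subseteq\mathcal F$ is
$$\Phi(H)=\min\Big\{\sum_{x\in P'}d(x,H)^q \;\Big|\; P'\subseteq P,\ |P'|=n-z\Big\}.$$
Fix an optimal solution with centers $o_1,\dots,o_k$, clusters $C_1,\dots,C_k$ and cost $\mathrm{OPT}$. Let $P_{opt}=\bigcup_jC_j$. We call the points of $P_{opt}$ *inliers* and the others *outliers*.

**Definition 1 (Significant Instance [5]).** An instance is $(\epsilon_1,\epsilon_2)$-significant if $z=\epsilon_2n/k$ and every $C_j$ has at least $m=\epsilon_1n/k$ points.

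Thus $\rho=\epsilon_2/\epsilon_1$ and $n/m=k/\epsilon_1$. By rounding up, we may assume that $m$ is an integer.

**Definition 2 ($p$-Local Optimum).** Let $H\subseteq\mathcal F$ with $|H|=k$. A nonempty set $H'\subseteq\mathcal F$ is a *neighbor* of $H$ if $|H'|\le k$ and $|H'\setminus H|\le p$. We call $H$ a $p$-local optimum if no neighbor is cheaper. The *locality gap* is the worst ratio $\Phi(H)/\mathrm{OPT}$ of a $p$-local optimum.

Allowing $|H'|<k$ changes nothing, because $H'$ can be padded with centers of $H$.

> **Algorithm 1: $p$-Swap Local Search with Outliers**
>
> **Input:** $P$, $\mathcal F$, $k$, $z$ and $p$.
> 1. Choose any $k$ centers $H\subseteq\mathcal F$.
> 2. While replacing at most $p$ centers of $H$ lowers $\Phi(H)$, make such a replacement.
>
> **Output** $H$.

Section 2 collects some consequences of local optimality. Sections 3 and 4 prove the upper bounds for small and large swap sizes. Section 5 treats running time and sampling, and Section 6 gives the lower bounds.

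## 2 Implications of Local Optimality

Let $H$ be a $p$-local optimum and $A=\Phi(H)$. We may assume $A\ge\mathrm{OPT}$. We may also assume $k>p$, since otherwise $\{o_1,\dots,o_k\}$ is a neighbor. Define
$$E=\mathrm{OPT}\ \text{ if }q=1,\qquad E=\sqrt{A\cdot\mathrm{OPT}}\ \text{ if }q=2.$$
Then $\mathrm{OPT}\le E\le A$. For any $\Gamma\ge1$, the AM–GM inequality gives
$$A=O(E+\Gamma\cdot\mathrm{OPT})\ \Longrightarrow\ A=O(\Gamma)\cdot\mathrm{OPT}.\tag{1}$$

Let $h_j\in H$ be a nearest center to $o_j$, and let $\delta_j=d(o_j,h_j)$. We number the clusters so that
$$\delta_1\ge\delta_2\ge\dots\ge\delta_k.$$
Let $I$ be the set of $n-z$ points served by $H$, each assigned to a fixed nearest center. Write $a_x=d(x,H)$, and write $b_x=d(x,o_j)$ for $x\in C_j$. For $Y\subseteq I$ let $A(Y)=\sum_{x\in Y}a_x^q$. The unserved inliers $U=P_{opt}\setminus I$ and the served outliers $V=I\setminus P_{opt}$ satisfy $|V|\le|U|\le z$. For $x\in C_j$,
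$$\delta_j\le a_x+b_x,\qquad d(x,h_j)\le b_x+\delta_j\le a_x+2b_x.\tag{2}$$

A *test* is a neighbor of $H$ together with an assignment of at least $n-z$ points to it. Every test costs at least $A$. Besides sending points of $C_j$ to $o_j$, our tests use three operations.

**Rerouting.** If $o_j$ or $h_j$ is open, a point $x\in C_j\cap I$ that loses its center pays at most $r_x=(a_x+2b_x)^q-a_x^q$ extra. By Cauchy–Schwarz, $\sum_xr_x\le8E$.

**Dragging.** If the points of $Y\subseteq I$ go to open centers within distance $\lambda$ of their old centers, the extra cost is at most
$$\sum_{x\in Y}\big((a_x+\lambda)^q-a_x^q\big)\le|Y|\lambda^q+2(q-1)\sqrt{|Y|\lambda^q\,A(Y)}.\tag{3}$$

**Exchanging.** Suppose that every $x\in U$ has an open center within $b_x+\lambda$. We may discard $w\ge1$ points of $V$ and serve the $w$ cheapest points of $U$ instead. These cost at most
$$\frac{w}{|U|}\sum_{x\in U}(b_x+\lambda)^q.\tag{4}$$

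Following [5], let $\tilde P$ be obtained by replacing each point of $C_j$ with a *copy* of $o_j$. The outliers stay where they are. Let $\tilde\Phi$ denote the cost on $\tilde P$.

**Lemma 1.** Every neighbor $H'$ satisfies $\tilde\Phi(H)-\tilde\Phi(H')\le2qE$.

*Proof.* Minkowski's inequality, applied to each set of $n-z$ points, shows that $\Phi^{1/q}$ and $\tilde\Phi^{1/q}$ differ by at most $\mathrm{OPT}^{1/q}$. Since $\Phi(H')\ge A$, the difference is at most $(A^{1/q}+\mathrm{OPT}^{1/q})^q-(A^{1/q}-\mathrm{OPT}^{1/q})^q=2qE$. ∎

Sort $\tilde P$ by increasing distance to $H$, with copies of $o_j$ before copies of $o_i$ whenever $j>i$. Serve the first $n-z$ points, assigning copies of $o_j$ to $h_j$. Let $v_j$ and $u_j$ count the served and unserved copies of $o_j$. Then $\sum_ju_j\le z$, and at most $\sum_ju_j$ outliers are served. If $u_j>0$, no copy of $o_1,\dots,o_{j-1}$ is served. Hence, for every $t\le k$ with $tm>z$,
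$$u_j=0\ \text{ for }j>t,\qquad\sum_{j\le t}v_j\ge tm-z,\qquad v_t\ge\min\{m,\,tm-z\}.\tag{5}$$

**Lemma 2.** If $t\le p$ and $tm>z$, then $(tm-z)\,\delta_t^q\le2qE$.

*Proof.* Serve exactly the copies, using the neighbor $\{o_1,\dots,o_t\}\cup\{h_j\mid j>t\}$. By (5), this saves at least $\sum_{j\le t}v_j\delta_j^q\ge(tm-z)\delta_t^q$ on $\tilde P$. Now apply Lemma 1. ∎

## 3 Local Search with Few Swaps

**Theorem 1.** Let $H$ be a $p$-local optimum of an $(\epsilon_1,\epsilon_2)$-significant instance of $k$-median or $k$-means with outliers, and let $\rho=\epsilon_2/\epsilon_1$.

(i) If $\rho<p$, then $\Phi(H)\le O\big(\frac1{p-\rho}\big)\,\mathrm{OPT}$, with a constant depending only on $p$.

(ii) If $\rho<p+1$, then $\Phi(H)\le O(k/\epsilon_1)\,\mathrm{OPT}$, with a constant depending only on $p$ and $p+1-\rho$.

*Remark 1.* Algorithm 1 does not use $\epsilon_1$ or $\epsilon_2$. If $m\ge z$, part (i) bounds the gap of $2$-swap local search by an absolute constant. In contrast, the gap of single swaps diverges as $m$ decreases to $z$ (Theorem 3).

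**High-level idea.** We first show on $\tilde P$ that $\delta_{p+1}$ is small, so outliers can be dragged cheaply over distances $O(\delta_{p+1})$. The only centers that are hard to close are then the isolated ones. If there are at most $p$ of them, the tests can leave them open. If there are more, closing the $p$ lightest creates slack in the outlier budget, and this slack bounds the price of replacement points.

In this section $\rho<p+1$, and we put
$$\gamma=\min\{1,p+1-\rho\},\quad\delta=\delta_{p+1},\quad M=\sum_{j\le p}|C_j|,\quad K=H\setminus\{h_j\mid j>p\}.$$
Hidden constants depend only on $p$ and $\gamma$, and $\gamma=1$ in part (i). We have $|K|\ge p$ and
$$\frac p{p+1}\,z\le pm-\frac{p}{p+1}\gamma m\le M-\frac{\gamma m}2.\tag{6}$$
We also use the neighbor $H_0=\{o_1,\dots,o_p\}\cup\{h_j\mid j>p\}$.

### 3.1 Bounding the Distance $\delta_{p+1}$

**Lemma 3.** $(M+z)\,\delta^q=O(E)$.

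*Proof.* We work on $\tilde P$ and use (5) with $t=p+1$. Let $T$ be the cost of the served outliers and the served copies of $o_1,\dots,o_p$. Serving exactly the copies with $H_0$ saves at least $T-u_{p+1}\delta^q$. So Lemma 1 gives
$$T\le4E+z\delta^q.\tag{7}$$
Also $M\delta^q\le T+z\delta^q$, because $M\le\sum_{j\le p}v_j+z$. It therefore suffices to prove $m\delta^q=O(E)$. We may assume $m\delta^q>4E$, and then (7) gives $T\le(p+2)m\delta^q$.

Let $F$ consist of the $p$ centers of $K$ that serve the fewest outliers, and let $w$ be the number of outliers they serve. Put $\sigma=\gamma^2/(64(p+2))$.

*Case 1: $w\le M-\sigma m$.* Replace $F$ by $o_1,\dots,o_p$. Let $v=\sum_{j\le p+1}v_j\ge\gamma m$. Remove these $v$ copies and the $w$ outliers from the served set. Add all $M$ copies of $o_1,\dots,o_p$ at cost zero, and add $\ell=\max\{0,v+w-M\}$ copies of $o_{p+1}$. There are enough of the latter, since $w\le\sum_{j\le p+1}u_j$ implies $\ell\le|C_{p+1}|$.

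All other served points keep their centers, and at least $n-z$ points are served. The saving is at least
$$(v-\ell)\delta^q=\min\{v,M-w\}\,\delta^q\ge\sigma m\delta^q.$$
By Lemma 1, $m\delta^q\le4E/\sigma$.

*Case 2: $w>M-\sigma m$.* If $|K|\ge p+1$, then $w\le pz/(p+1)$, which contradicts (6). So $|K|=p$, and the centers $h_{p+1},\dots,h_k$ are distinct. Replace $h_{p+1}$ by $o_{p+1}$. This does not affect the copies of $o_j$ for $j>p+1$.

Let $J$ be the set of outliers and copies of $o_1,\dots,o_p$ that were served by $h_{p+1}$. Since $h_{p+1}\notin F$,
$$|J|\le\Big(\sum_{j\le p+1}u_j-w\Big)+\sum_{j\le p}v_j=u_{p+1}+M-w<u_{p+1}+\sigma m.$$
Serve all copies of $o_{p+1}$ at cost zero. This saves $v_{p+1}\delta^q\ge\gamma m\delta^q$ and lets us discard $\min\{u_{p+1},|J|\}$ points of $J$. Drag the fewer than $\sigma m$ remaining points of $J$ to $o_{p+1}$. As in (3), this costs at most
$$\sigma m\delta^q+2\sqrt{\sigma m\delta^q\,T}\le(\sigma+\gamma/4)\,m\delta^q\le\gamma m\delta^q/2.$$
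By Lemma 1, $m\delta^q\le8E/\gamma$. ∎

We now return to $P$. Split $I$ into $N=I\cap\bigcup_{j>p}C_j$ and $Y=I\setminus N$.

**Lemma 4.** $A(Y)=O(E)$, and dragging all of $Y$ by $4\delta$ costs $O(E)$.

*Proof.* Serve $P_{opt}$ with $H_0$. Reroute $N$, and apply (2) to the points of $U$ in clusters $j>p$. This test gives $A\le A(N)+8E+2\,\mathrm{OPT}+2z\delta^q$, so $A(Y)=O(E)$ by Lemma 3. Since $|Y|\le M+z$, the second claim follows from (3) and Lemma 3. ∎

Call a center $s\in K$ *isolated* if $d(s,h_j)>4\delta$ for all $j>p$. The next lemma has $\mathrm{OPT}$ in place of $E$, which is what makes our bounds tight for $k$-means.

**Lemma 5.** If at least $p+1$ centers are isolated, then $m\delta^q=O(\mathrm{OPT})$ and $\sum_{j\le p}|C_j\cap I|\,\delta_j^q=O(\mathrm{OPT})$.

*Proof.* Let $F$ consist of the $p$ isolated centers that serve the fewest points of $V$, and let $w$ be the number of such points they serve. By (6), $w\le M-\gamma m/2$.

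Let $Z$ consist of all points of $I$ in $C_1,\dots,C_p$, together with $\min\{m,|C_{p+1}\cap I|\}$ points of $C_{p+1}\cap I$. The first $p+1$ clusters contain at least $(p+1)m-z$ points of $I$, so $\gamma m\le|Z|\le M+m$. Thus $\ell=\max\{0,|Z|+w-M\}$ satisfies
$$\ell\le(p+2)m,\qquad|Z|\ge\ell+\gamma m/2.\tag{8}$$

Replace $F$ by $o_1,\dots,o_p$. Remove $Z$ and the $w$ outliers from $I$. Add $C_1,\dots,C_p$, and add $\ell$ points of $(Z\cup U)\cap\bigcup_{j>p}C_j$. This last set has $|Z|+|U|-M\ge\ell$ points. By (2) and Minkowski's inequality, the $\ell$ added points cost at most $(\ell^{1/q}\delta+\mathrm{OPT}^{1/q})^q$.

Any remaining point $x$ whose center $s$ was closed lies in some $C_j$ with $j>p$. For such a point,
$$4\delta<d(s,h_j)\le2d(x,h_j)\le2b_x+2\delta.$$
Hence $\delta<b_x$ and $d(x,h_j)\le2b_x$. These points and $C_1,\dots,C_p$ together cost at most $4\,\mathrm{OPT}$. The test therefore gives
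$$A(Z)\le4\,\mathrm{OPT}+(\ell^{1/q}\delta+\mathrm{OPT}^{1/q})^q.$$

Let $G=\sum_{j\le p+1}|Z\cap C_j|\,\delta_j^q$. By (2) and Minkowski's inequality,
$$|Z|^{1/q}\delta\le G^{1/q}\le A(Z)^{1/q}+\mathrm{OPT}^{1/q}\le\ell^{1/q}\delta+6\,\mathrm{OPT}^{1/q}.$$
By (8), $|Z|^{1/q}-\ell^{1/q}=\Omega(m^{1/q})$, so $m\delta^q=O(\mathrm{OPT})$. Substituting this back gives $G=O(\mathrm{OPT})$. ∎

### 3.2 Proof of Theorem 1

Let $A_j=A(C_j\cap I)$. By Lemma 4,
$$A=\sum_{j>p}A_j+O(E).\tag{9}$$
Call an index $j>p$ *private* if $h_i\ne h_j$ for every other $i>p$, and *shared* otherwise. If $g$ indices are shared, then $|K|\ge p+g/2$.

For each private $j$, replace $h_j$ by $o_j$ and send $C_j\cap I$ to $o_j$. Among the other points that lose their center, reroute those in $N$ and drag those in $Y$ to $o_j$. These tests close each center at most once. Summing them and using Lemma 4,
$$\sum_{j\text{ private}}A_j=O(E).\tag{10}$$

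**At most $p$ isolated centers.** Here $K$ has at least $g/2$ centers that are not isolated. Match the shared indices to these centers, using each center at most twice. For each shared $j$, replace its matched center by $o_j$ and send $C_j\cap I$ to $o_j$. Reroute the other affected points of $N$, and drag the affected points of $Y$ by at most $4\delta$ to some $h_i$ with $i>p$.

Summing these tests gives $\sum_{j\text{ shared}}A_j=O(E)$. By (9), (10) and (1), $A=O(\mathrm{OPT})$, which implies both parts.

**At least $p+1$ isolated centers.** By (2) and Lemma 5,
$$\sum_{j>p}A_j\le2\,\mathrm{OPT}+2n\delta^q=O(n/m)\,\mathrm{OPT}.$$
Together with (9) and (1), this proves (ii).

For (i), the first $p$ clusters contain at least $pm-z>0$ points of $I$. So Lemma 5 gives
$$z\delta_p^q=O\Big(\frac\rho{p-\rho}\Big)\mathrm{OPT}.\tag{11}$$
If $g=0$, we are done by (9), (10) and (1). Otherwise $g\ge2$, and $K'=K\setminus\{h_p\}$ has at least $p-1+g/2\ge p$ centers.

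For each shared $j$, replace a uniformly random $p$-subset of $K'$ by $o_1,\dots,o_{p-1},o_j$. The centers $h_p,\dots,h_k$ stay open. Hence every served inlier can be rerouted, and (4) applies with $\lambda=\delta_p$. Send $C_j\cap I$ to $o_j$, reroute the other affected inliers, and exchange the affected outliers.

Over these $g$ tests, each center is closed at most $gp/|K'|\le2p$ times in expectation. In particular, the expected number of exchanges is at most $2p|V|\le2p|U|$. Summing the tests and taking expectations,
$$\sum_{j\text{ shared}}A_j\le\mathrm{OPT}+16pE+4p\,(\mathrm{OPT}+z\delta_p^q).$$
Now (9), (10), (11) and (1) give $A=O\big(1+\frac\rho{p-\rho}\big)\mathrm{OPT}=O\big(\frac1{p-\rho}\big)\mathrm{OPT}$. ∎

## 4 Local Search with Many Swaps

The constants in Theorem 1 depend on $p$. Once $p$ is well above $\rho$, they can be replaced by the constants known for clustering without outliers.

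**Theorem 2.** There is an absolute constant $c$ such that, if $0<\epsilon<1$ and $p\ge c(1+\rho)/\epsilon^{2q}$, every $p$-local optimum costs at most $(3+\epsilon)\,\mathrm{OPT}$ for $k$-median and at most $(25+\epsilon)\,\mathrm{OPT}$ for $k$-means.

*Remark 2.* By Theorem 3, the swap size must grow at least linearly in $\rho$.

*Proof (of Theorem 2).* All hidden constants in this proof are absolute. Let $0<\xi\le1/2$ and $t=\lceil(1+\rho)/\xi\rceil\ge2$, and suppose that $p\ge16t/\xi$. Put $\lambda=\delta_t$. Since $tm-z>z/(2\xi)$, Lemma 2 gives
$$z\lambda^q\le8\xi E.\tag{12}$$

Partition all $k$ indices into *groups* according to $h_j$. In this proof, an index is private if it is alone in its group, and shared otherwise. Call the centers of $H\setminus\{h_1,\dots,h_k\}$ *free*. If $f$ centers are free, at most $2f$ indices are shared. Choose a bijection $\pi$ from the indices to $H$ that sends one index $j$ of each group to $h_j$ and the other indices to free centers.

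**Single tests.** For each private $j>t$, replace $h_j$ by $o_j$ and send $C_j\cap I$ to $o_j$. Reroute the other affected inliers, and drag the affected outliers by at most $\lambda$.

**Block tests.** If $2f+t\le p$, all shared indices form one block, which may be empty. Its test replaces $\pi(j)$ by $o_j$ for every $j$ that is shared or at most $t$.

Otherwise let $\beta=\lfloor p/8\rfloor$, so that $\beta\ge t/\xi$ and $f\ge3\beta$. List the shared indices group by group, and cut the list into at most $3f/\beta$ consecutive blocks of size at most $\beta$. The test of a block $B$ changes the centers as follows.

- Open $o_j$ for every $j\in B$ and every $j\le t$.
- Close $\pi(B)$, except for the centers $h_j$ of groups that lie only partly in $B$. There are at most two such groups.
- Close $t+2$ further free centers, chosen uniformly from the at least $2f/3$ free centers outside $\pi(B)$.

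This produces a neighbor. In both cases, over all single and block tests, each center is closed in expectation at most $\omega=1+9\xi$ times. Indeed, in the second case $\frac{3f}\beta\cdot\frac{t+2}{2f/3}\le9\xi$.

In a block test, $o_1,\dots,o_t$ are open, and for every $j$ either $o_j$ or $h_j$ is open. So rerouting and (4) apply. Send $C_j\cap I$ to $o_j$ for each $j$ in the block, reroute the other affected inliers, and exchange the affected outliers. In the first block test, also send $C_j\cap I$ to $o_j$ for the private $j\le t$, and exchange all of $V$.

**Summing the tests.** Each served inlier contributes $b_x^q-a_x^q$ once, and is rerouted at most $\omega$ times in expectation. Each point of $V$ is dragged at most once. It is exchanged at least once, and at most $1+\omega$ times in expectation. Therefore
$$A\le\sum_{x\in I\cap P_{opt}}(b_x^q+\omega r_x)+(1+\omega)\sum_{x\in U}(b_x+\lambda)^q+z\lambda^q+2(q-1)\sqrt{z\lambda^qA}.$$

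For $q=1$ we have $r_x=2b_x$, and (12) gives
$$A\le(1+2\omega)\,\mathrm{OPT}+(2+\omega)z\lambda=(3+O(\xi))\,\mathrm{OPT}.$$
For $q=2$ we have $r_x=4b_x^2+4a_xb_x$ and $z\lambda^2\le8\xi A$. By Cauchy–Schwarz,
$$A\le5\,\mathrm{OPT}+4\sqrt{A\cdot\mathrm{OPT}}+O(\sqrt\xi)\,A.$$
For small $\xi$ this implies $A\le(25+O(\sqrt\xi))\,\mathrm{OPT}$. Finally, take $\xi$ to be a small constant multiple of $\epsilon^q$. ∎

## 5 Running Time and Uniform Sampling

The usual stopping rule [1] makes Algorithm 1 polynomial for fixed $p$. Accept a swap only if it saves more than $\theta\,\Phi(H)$. There are then $O(\theta^{-1}\log(n\kappa))$ iterations, where $\kappa$ is the ratio of the largest to the smallest nonzero distance. Each iteration examines $O((k|\mathcal F|)^p)$ swaps.

At termination, every test costs at least $A-\theta A$, and Lemma 1 holds with $O(E+\theta A)$ on the right. None of our inequalities sums more than $k$ tests. So a bound $\Gamma$ from Theorem 1 becomes $A\le O(\Gamma)(\mathrm{OPT}+k\theta A)$, and it suffices to take $\theta$ to be a small multiple of $1/(k\Gamma)$. For Theorem 2, $\theta=\xi/k$ suffices.

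Our proofs never use the optimality of the reference solution. They apply to any centers $o_j\in\mathcal F$ and disjoint sets $C_j$ of size at least $m$ that cover at least $n-z$ points, with $\mathrm{OPT}$ denoting their cost. This lets us apply them to a sample.

**Corollary 1.** In Step 2 of Algorithm 4 of [5], run $2$-swap local search with centers taken from the sample. Then Theorem 4 of [5] holds with $c$ an absolute constant.

*Proof.* Let $S$ be the sample and $z'$ its outlier budget. On the events assumed in the proof of that theorem, $|S\cap C_j|>z'$ for all $j$ and $|S\setminus P_{opt}|\le z'$. That proof uses the quality of the subroutine only in its Lemma 9. There it needs the cost of the output on $S$, with $z'$ outliers, to be at most $c\sum_j\sum_{x\in S\cap C_j}d(x,o_j)^2$.

Replacing each $o_j$ by its nearest point in $S\cap C_j$ multiplies this sum by at most $4$. Apply Theorem 1(i) to the resulting reference solution, with $p=2$ and $\rho<1$. ∎

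## 6 Two Examples for Theorem 1

**Theorem 3.** Let $p\ge1$ and let $\rho>0$ be rational. For both objectives, there are significant instances with $\epsilon_2/\epsilon_1=\rho$ and a $p$-local optimum $H$ such that $\Phi(H)/\mathrm{OPT}$ is at least

(i) $\dfrac1{8p(p+1)(p-\rho)}$, if $\rho<p$;

(ii) $\dfrac k{4p\epsilon_1}$, if $\rho\ge p$, for any prescribed rational value $k/\epsilon_1\ge4\rho$;

(iii) $\dfrac m{p+1}$, if $\rho\ge p+1$, with $k,\epsilon_1,\epsilon_2$ fixed and $m$ arbitrarily large.

*Proof.* Centers are chosen from the input points. We specify the costs $d^q$, so that each construction works for both objectives. The points are divided into *sites*, and points of different sites are at cost $\Lambda>1$. A *pile* is a set of coincident points, and a *cloud* is a set of $m$ points at pairwise cost $1$. Both examples are ultrametrics, so they also embed isometrically in Euclidean space. We take $m$ large and such that all sizes below are integers.

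**The first example.** Let $k=p+2$. Choose integers $1\le w\le pm/(p+1)$ and $L\ge\max\{pm,z\}$, with $(p+1)w\le z$. The sites are:

- $p$ clouds;
- $p+1$ small piles of $w$ points each;
- one *twin*, which consists of two piles of $L$ points at cost $1$ from each other;
- $z-(p+1)w$ single points.

A solution must serve $n-z=2L+pm$ points. Let $H$ have one center in the twin and one on each small pile. With $e=pm-(p+1)w$, we have $\Phi(H)=L+e\Lambda$. Our parameters will satisfy
$$e\Lambda\le p(m-w)-1,\qquad L+e\Lambda\le(m-w)\Lambda.\tag{13}$$

Call a solution *intended* if it has a center in each cloud and on both piles of the twin. It costs $p(m-1)<L$. We check that every other solution costs at least $\Phi(H)$.

- *No center is in the twin.* At least $2L-z\ge m-w$ served points pay $\Lambda$, and (13) applies.
- *Both piles of the twin have centers.* Some cloud has no center, so the other occupied sites hold at most $(p-1)m+w$ points. Again at least $m-w$ served points pay $\Lambda$.
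- *Exactly one pile of the twin has a center.* If all small piles have centers, the cost equals $\Phi(H)$. Otherwise at most $L+pw+1$ points have cost zero. The cost is then at least $L+p(m-w)-1\ge\Phi(H)$.

So the optimal solutions are the intended ones, and their smallest cluster has $m$ points. Each of them has at least $p+1$ centers outside $H$. Thus $H$ is a $p$-local optimum, with ratio at least $L/(pm)$.

For (i), let $\tau=p-\rho$. We may assume $\tau\le1/(8p(p+1))$, since otherwise the claimed bound is below $1$. Take
$$w=\frac z{p+1},\qquad\Lambda=\frac1{4\tau},\qquad L=\frac m{8(p+1)\tau}\ge pm.$$
Then $e=\tau m$ and $e\Lambda=m/4\le p(m-w)-1$. Also $(m-w-e)\Lambda=\frac{(1-p\tau)m}{4(p+1)\tau}\ge L$. So (13) holds and (i) follows.

For (ii), take $w=pm/(p+1)$, $L=(n-pm-z)/2$ and $\Lambda=L$. Then $e=0$ and (13) holds. Since $n\ge4z\ge4pm$, we have $L\ge n/4\ge z$. The ratio is at least $n/(4pm)=k/(4p\epsilon_1)$.

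**The second example** is adapted from [6]. Let $k=p+1$, $m>p+2$ and $\Lambda>2m^2$. The sites are:

- $p+1$ clouds;
- $p$ piles of $m-1$ points each;
- one *wide* site of $m+p$ points at pairwise cost $m-1$;
- $z-(p+1)m$ single points.

A solution must serve $(p+1)m$ points. To avoid paying $\Lambda$, it must occupy $p+1$ distinct sites other than single points. If it avoids the wide site, it must occupy all the clouds, and it costs $(p+1)(m-1)$. If it occupies the wide site, $i$ clouds and $p-i$ piles, it costs
$$i(m-1)+(m+p-i-1)(m-1)=(m+p-1)(m-1),$$
which does not depend on $i$.

Hence the optimal clusters are the clouds. The solution with $i=0$ needs $p+1$ new centers to improve, so it is a $p$-local optimum. Its ratio is $(m+p-1)/(p+1)$, while $n/m=p+1+\rho$ is fixed. This proves (iii). ∎

## 7 Future Work

Our bounds are tight up to factors depending on $p$ and, in the middle range, on $p+1-\rho$. Determining these factors is open. It would also be useful to know whether the threshold $\rho<p$ survives when only a few randomly chosen swaps are examined, as in the fast local search of [7].

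## References

1. V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 33(3), 2004.
2. M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *SODA*, 2001.
3. S. Chawla and A. Gionis. $k$-means$--$: A unified approach to clustering and outlier detection. In *SDM*, 2013.
4. K. Chen. A constant factor approximation algorithm for $k$-median clustering with outliers. In *SODA*, 2008.
5. H. Ding, J. Huang, and H. Yu. The effectiveness of uniform sampling for center-based clustering with outliers. arXiv:1905.10143, 2019.
6. Z. Friggstad, K. Khodamoradi, M. Rezapour, and M. R. Salavatipour. Approximation schemes for clustering with outliers. arXiv:1707.04295, 2017.
7. C. Grunau and V. Rozhoň. Adapting $k$-means algorithms for outliers. arXiv:2007.01118, 2020.
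8. X. Guo, J. Kulkarni, S. Li, and J. Xian. Consistent $k$-median: Simpler, better and robust. arXiv:2008.06101, 2020.
9. A. Gupta, B. Moseley, and R. Zhou. Structural iterative rounding for generalized $k$-median problems. In *ICALP*, 2021; journal version, 2025.
10. A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.
11. S. Gupta, R. Kumar, K. Lu, B. Moseley, and S. Vassilvitskii. Local search methods for $k$-means with outliers. *PVLDB*, 10(7), 2017.
12. J. Huang, W. Liu, and H. Ding. Is simple uniform sampling effective for center-based clustering with outliers: When and why? arXiv:2103.00558, 2021.
13. S. Im, M. Montazer Qaem, B. Moseley, X. Sun, and R. Zhou. Fast noise removal for $k$-means clustering. arXiv:2003.02433, 2020.
14. T. Jiang. A combinatorial $(9+\epsilon)$-approximation for $k$-means with outliers. arXiv:2612.26117, 2026.
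15. T. Jiang and Y. Zhou. Simple KNN-based outlier detection achieves robust clustering. arXiv:2605.07130, 2026.
16. R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. In *STOC*, 2018.
17. Y. Wang, R. H. Möhring, C. Wu, D. Xu, and D. Zhang. Outliers detection is not so hard: Approximation algorithms for robust clustering problems using local search techniques. arXiv:2012.10884, 2020.
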